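# On a direct proof of global convergence for a general class of augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [E. G. Birgin, G. Haeser, N. Maculan and L. Mallma Ramirez, *Optimization Online*, 2024], safeguarded and classical augmented Lagrangian methods for smooth inequality constrained problems are covered by one convergence theorem. Under five assumptions on the method, if a primal subsequence tends to a point satisfying strong-quasinormality, then the corresponding multipliers are bounded and the point satisfies the KKT conditions. We give a direct proof of this theorem, with the same hypotheses and conclusions. The multipliers are bounded by taking one inner product, with no normalization, extraction of subsequences, or argument by contradiction. For the classical Powell-Hestenes-Rockafellar and hyperbolic methods, when the whole primal sequence converges, we also replace the two separate verifications of the assumptions by a single fixed-point argument.

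**Key words:** Nonlinear optimization, augmented Lagrangian methods, strong-quasinormality, bounded multipliers.

**AMS subject classifications:** 90C30, 65K05.

## 1 Introduction

An augmented Lagrangian method produces primal-dual pairs along which the gradient of the Lagrangian tends to zero. To obtain a Karush-Kuhn-Tucker (KKT) pair in the limit, the main task is to bound the multipliers. For a large family of safeguarded methods, this was done in [3] under an extension of the Mangasarian-Fromovitz constraint qualification (MFCQ) to infeasible points. For the safeguarded Powell-Hestenes-Rockafellar (PHR) method, quasinormality suffices at feasible points [2]. Birgin, Haeser, Maculan and Mallma Ramirez [6] introduced a framework that also contains non-safeguarded methods. Their main result, [6, Theorem 2.1], rests on a condition called strong-quasinormality.

The proof in [6] is indirect. It supposes that the multipliers are unbounded, divides them by their norms, and extracts a convergent subsequence. It then builds, from the support of the limit, the sequences that strong-quasinormality forbids. The later counterpart for elastically safeguarded methods [4, Theorem 3.12] is also proved by contradiction, and normalization is used again on Riemannian manifolds in [5, Lemma 2.5]. A direct estimate appears in [9, Theorem 3.7], but it is specific to the safeguarded PHR update and to feasible limit points.

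Our starting point is that strong-quasinormality is the extended MFCQ for a subsystem, namely the constraints that are violated arbitrarily close to the point. It therefore supplies a direction along which all of these constraints increase. In that direction, the derivative of the Lagrangian is a convergent sum whose terms are bounded below. Hence every term is bounded, and the theorem follows.

The tools are classical. The direction comes from Gordan's alternative [8], whose one-line proof we include. Testing multipliers against such a direction is the idea behind Gauvin's theorem on bounded multiplier sets [7]. Recovering MFCQ by discarding redundant constraints is also a known technique, studied systematically in [1]. The contribution here is to recognize that strong-quasinormality has this form and to base the proof on it.

Section 2 recalls the framework and proves the theorem. Section 3 checks its assumptions for the three methods analyzed in [6], and Section 4 contains final remarks. No proof depends on a cited result.

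**Notation.** The Euclidean norm is $\|\cdot\|$, and $(\cdot)_+=\max\{0,\cdot\}$. Inequalities, lower limits and $(\cdot)_+$ apply to vectors componentwise. Gradients are taken with respect to $x$.

## 2 The general algorithm and its convergence

Let $f\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb R^p$ be continuously differentiable. The problem is

$$\text{Minimize } f(x) \text{ subject to } g(x)\le 0, \tag{1}$$

and its Lagrangian is $L(x;\mu):=f(x)+\mu^Tg(x)$. We call $x$ a KKT point, with Lagrange multiplier $\mu$, if

$$\nabla L(x;\mu)=0,\qquad g(x)\le0,\qquad \mu\ge0,\qquad \mu_i=0 \text{ whenever } g_i(x)<0. \tag{2}$$

The algorithm, assumptions and definition that follow are those of [6]. A method is specified by an augmented Lagrangian $\mathcal L(x;\bar\mu,\rho)\in\mathbb R$ and an update $\phi(x,\bar\mu,\rho)\in\mathbb R^p$.

**Algorithm 2.1.** Choose positive tolerances $\varepsilon_k\to0$, a vector $\bar\mu^1\in\mathbb R^p$ and $\rho_1>0$. For $k=1,2,\dots$, repeat the following.

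**Step 1.** Find $x^k$ with $\|\nabla\mathcal L(x^k;\bar\mu^k,\rho_k)\|\le\varepsilon_k$.

**Step 2.** Put $\mu^k:=\phi(x^k,\bar\mu^k,\rho_k)$.

**Step 3.** Choose $\bar\mu^{k+1}\in\mathbb R^p$ and $\rho_{k+1}\ge\rho_1$.

Fix an infinite set $\mathcal K\subseteq\mathbb N$ along which $x^k$ converges to some $x^*$.

**Assumption A0** *For every $\bar\mu\in\mathbb R^p$ and $\rho>0$, $\mathcal L(\cdot\,;\bar\mu,\rho)$ is continuously differentiable, with $\nabla\mathcal L(x;\bar\mu,\rho)=\nabla L(x;\phi(x,\bar\mu,\rho))$ at every $x$.*

**Assumption A1** $\liminf_{k\in\mathcal K}\mu^k\ge0$.

**Assumption A2** *$\mu_i^k\to0$ along $\mathcal K$ for each $i$ with $g_i(x^*)<0$.*

**Assumption A3** *Boundedness of $\{\mu^k\}_{k\in\mathcal K}$ implies $g(x^*)\le0$.*

**Assumption A4** *If a subsequence of $\{\mu_i^k\}_{k\in\mathcal K}$ tends to $+\infty$, then $g_i(x^k)>0$ for infinitely many $k\in\mathcal K$.*

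Equivalently, A4 says that $\{\mu_i^k\}_{k\in\mathcal K}$ is bounded above whenever $g_i(x^k)\le0$ for all large $k\in\mathcal K$.

**Definition 2.1** *A point $x^*$, feasible or not, satisfies strong-quasinormality if zero is the only vector $\alpha\ge0$ in $\mathbb R^p$ with both of these properties:*

- *$\sum_{i=1}^p\alpha_i\nabla g_i(x^*)=0$;*
- *for each $i$ with $\alpha_i>0$, there is a sequence $y^{i,k}\to x^*$ with $g_i(y^{i,k})>0$ for all $k$.*

**Theorem 2.1** ([6, Theorem 2.1]) *Suppose that the iterates of Algorithm 2.1 converge to $x^*$ along an infinite set $\mathcal K$, that A0–A4 hold, and that $x^*$ satisfies strong-quasinormality. Then $\{\mu^k\}_{k\in\mathcal K}$ is bounded, $x^*$ is a feasible KKT point, and every limit point of $\{\mu^k\}_{k\in\mathcal K}$ is a Lagrange multiplier at $x^*$.*

**Proof:** Let $J$ be the set of indexes $i$ such that $g_i$ is positive at points arbitrarily close to $x^*$. Definition 2.1 says exactly that $C:=\operatorname{conv}\{\nabla g_i(x^*) : i\in J\}$ does not contain the origin. Let $d$ be the point of least norm in $C$, or $d=0$ if $J$ is empty. For $v\in C$, the function $t\mapsto\|d+t(v-d)\|^2$ has a nonnegative derivative at $t=0$, so

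$$\nabla g_i(x^*)^Td\ \ge\ \|d\|^2>0\qquad\text{for all } i\in J. \tag{3}$$

From now on, $k$ runs through $\mathcal K$. Steps 1 and 2 and A0 give $\nabla L(x^k;\mu^k)\to0$, and therefore

$$\sum_{i=1}^p\mu_i^k\,\big(\nabla g_i(x^k)^Td\big)\ \longrightarrow\ -\nabla f(x^*)^Td. \tag{4}$$

By A1, every $\mu_i^k$ is bounded below.

- If $i\notin J$, then $g_i(x^k)\le0$ for large $k$. By A4, $\mu_i^k$ is bounded, and so is the $i$th term of (4).
- If $i\in J$, then $\nabla g_i(x^k)^Td$ has a positive limit by (3), so the $i$th term of (4) is bounded below.

Thus all terms of (4) are bounded below. As their sum converges, each is bounded. Dividing by $\nabla g_i(x^k)^Td$ shows that $\mu_i^k$ is bounded for $i\in J$ as well.

Now A3 gives $g(x^*)\le0$. The bounded sequence $\{\mu^k\}$ has limit points, and each satisfies the other three conditions of (2) at $x^*$ by continuity, A1 and A2, respectively. □

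The vector $d$ depends only on $g$ and $x^*$, and not on $f$, the method or the iterates. Of the vector relation $\nabla L(x^k;\mu^k)\to0$, the boundedness argument uses only that the scalar $\nabla L(x^k;\mu^k)^Td$ is bounded above.

The same vector gives an explicit estimate of the type known under MFCQ [7].

**Corollary 2.1** *Under the hypotheses of Theorem 2.1, and with $J$ and $C$ as in its proof, suppose that $J\neq\emptyset$. Then*

$$\limsup_{k\in\mathcal K}\ \sum_{i\in J}\mu_i^k\ \le\ \frac{\|\nabla f(x^*)\|}{\operatorname{dist}(0,C)}.$$

**Proof:** Let $\mu^*$ be a limit point of $\{\mu^k\}_{k\in\mathcal K}$, and let $i\notin J$. If $g_i(x^*)<0$, then $\mu_i^*=0$. Otherwise $g_i(x^*)=0$, so $x^*$ is a local maximizer of $g_i$ and $\nabla g_i(x^*)=0$. Hence only the indexes in $J$ contribute to the limit in (4). By (3),

$$\|d\|^2\sum_{i\in J}\mu_i^*\ \le\ -\nabla f(x^*)^Td\ \le\ \|\nabla f(x^*)\|\,\|d\|.$$

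The claim follows because $\|d\|=\operatorname{dist}(0,C)$ and the multipliers are bounded. □

As an illustration, minimize $-x$ subject to $x\le0$ and $-x^2\le0$, and take $x^*=0$. Here MFCQ fails, and the multiplier set $\{1\}\times[0,\infty)$ is unbounded. We have $J=\{1\}$ and $d=1$. The direction controls the first multiplier, for which Corollary 2.1 is attained, while A4 controls the second.

## 3 Particular methods

We now recover Theorems 3.1–3.3 of [6]. They concern the PHR function and the hyperbolic function (see [11]),

$$\mathcal L_1=f(x)+\frac\rho2\left\|\Big(g(x)+\frac{\bar\mu}{\rho}\Big)_+\right\|^2,\qquad \mathcal L_2=f(x)+\sum_{i=1}^p\Big(\bar\mu_ig_i(x)+\sqrt{\bar\mu_i^2g_i(x)^2+\rho^{-2}}\Big).$$

Differentiation shows that $\mathcal L_j$ satisfies A0 with $\phi_i=T_j(\bar\mu_i,\rho g_i(x))$, where

$$T_1(u,t):=(u+t)_+,\qquad T_2(u,t):=u\left(1+\frac{ut}{\sqrt{1+u^2t^2}}\right).$$

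### 3.1 Safeguarded PHR augmented Lagrangian

This case is immediate, and the argument is essentially that of [6].

**Theorem 3.1** ([6, Theorem 3.1]) *In Algorithm 2.1, let $\mathcal L=\mathcal L_1$, let $\{\bar\mu^k\}$ be bounded, and let $\rho_k\to+\infty$. Then A1–A4 hold for every infinite set $\mathcal K$ along which $x^k$ converges.*

**Proof:** We have $\mu_i^k=(\bar\mu_i^k+\rho_kg_i(x^k))_+\ge0$, which gives A1. If $g_i(x^*)\ne0$, then $\rho_kg_i(x^k)$ diverges along $\mathcal K$ with the sign of $g_i(x^*)$, which gives A2 and A3. Finally, $\mu_i^k\le|\bar\mu_i^k|$ whenever $g_i(x^k)\le0$, which gives A4. □

### 3.2 Classical PHR and hyperbolic augmented Lagrangians

In [6], these two methods are handled separately, through arithmetic and geometric growth estimates. Both kinds of estimate can be dispensed with, because a nonzero constraint value leaves no positive multiplier fixed.

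Take $T=T_1$ with $D=[0,\infty)$, or $T=T_2$ with $D=(0,\infty)$. In both cases, $T\colon D\times\mathbb R\to D$ is continuous, is nondecreasing in $t$, and satisfies

$$T(u,0)=u,\qquad T(u,t)>u\ \text{ if } t>0,\qquad T(u,t)<u\ \text{ if } t<0<u. \tag{5}$$

**Theorem 3.2** ([6, Theorems 3.2 and 3.3]) *In Algorithm 2.1, let $\bar\mu^k=\mu^{k-1}$ for $k>1$, and let either $\mathcal L=\mathcal L_1$, or $\mathcal L=\mathcal L_2$ with $\bar\mu^1>0$. If the whole sequence $\{x^k\}$ converges to $x^*$, then A1–A4 hold with $\mathcal K=\mathbb N$.*

**Proof:** For $k>1$ we have $\mu_i^k=T(\mu_i^{k-1},\rho_kg_i(x^k))$, and all the $\mu_i^k$ lie in $D$. This gives A1. If $g_i(x^k)\le0$ for large $k$, then $\mu_i^k$ is eventually nonincreasing, which gives A4.

Suppose that $g_i(x^*)\neq0$, and put $t:=\rho_1g_i(x^*)/2$. Since $\rho_k\ge\rho_1$, the number $t$ lies between $0$ and $\rho_kg_i(x^k)$ for large $k$. By monotonicity,

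$$T(\mu_i^{k-1},t)\ \text{ lies between }\ \mu_i^{k-1}\ \text{ and }\ \mu_i^k.$$

Consequently, $\mu_i^k$ cannot have a limit $m\in(0,\infty)$, because continuity would give $T(m,t)=m$, which (5) excludes. If $t<0$, the sequence is eventually nonincreasing, so it tends to $0$ and A2 holds. If $t>0$, it is eventually strictly increasing, so it tends to $+\infty$ and A3 holds. □

Together, Theorems 2.1 and 3.2 show that, for either classical method, a convergent primal sequence whose limit satisfies strong-quasinormality has bounded multipliers and tends to a KKT point. The penalty parameter may be constant. As in [6], convergence of the whole primal sequence is a hypothesis; see [10] for what can happen to the classical PHR method without it.

## 4 Conclusions

Definition 2.1 allows a different sequence for each constraint, so the constraints that matter can be listed before any multiplier is examined. Once this is done, the main theorem of [6] follows from one projection onto a polytope and one scalar sum. For the two classical methods with convergent primal iterates, the assumptions of the theorem follow from continuity, monotonicity and the sign properties (5).

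The argument is tied to inequality constraints and to the strong form of quasinormality. It makes no claim about the formulations with equality constraints in [4, 5], or about ordinary quasinormality, where a single sequence must serve all the constraints at once.
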